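# HOW SHARED-PRICE REGRET GROWS WITH MARKET SIZE: MATCHING BOUNDS UNDER LIPSCHITZ NOISE AND SMOOTHED CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller posts one price to $n$ consumers in each of $T$ rounds, commits inventory in advance, and sees who buys. The CP-CPA algorithm for this problem has learning regret $\widetilde O(mn^2T^{2/3})$ with $m$ suppliers. We determine how far the dependence on market size can be improved when the valuation noise is Lipschitz and the contexts have a Gaussian component in one direction that affects valuations. In this class, for $n\ge C\log^2(enT)$, the minimax regret is
$$n^{1/6}T^{2/3}+\sqrt{nT}+n$$
up to logarithms. We prove a lower bound for each term and construct a matching algorithm, which is not computationally efficient. It knows neither the valuation parameter, the noise law, nor the context law. For $\sqrt T\le n\le T$, this nonparametric problem therefore has the parametric rate $\sqrt{nT}$, whereas identical consumers force the exponent $2/3$ in $nT$. If a stockout target is slack by a known margin, the same rate is attainable while meeting the target on every sample path.

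## 1 INTRODUCTION

Contextual pricing is usually studied with one consumer per price. The CP-CPA paper (Anonymous, under review) lets $n$ consumers share a price and an inventory, which makes $n$ a second scale of the problem. Its Lemmas A.9 and A.10 bound the learning regret by $\widetilde O(mn^2T^{2/3})$. They assume an adjacent-jump budget, which for $n\ge2$ is verified unconditionally only for Lipschitz noise. That paper addresses optimality in $T$. We ask what the correct power of $n$ is.

**Problem and algorithm.** The natural guess is $(nT)^{2/3}$, the cost of pricing to $nT$ consumers one at a time. With Lipschitz noise and smoothed contexts, this guess is too large by a factor of up to $\sqrt n$. Our algorithm POOL (§4) fits a nonparametric demand model, then corrects its prediction of *total* demand by a low-dimensional regression on the price.

**Why adding individual errors fails.** From $nT$ purchase decisions, the demand curve can be learned to accuracy $\varepsilon\approx(nT)^{-1/3}$. Adding $n$ such errors gives $n\varepsilon$ per round. But a shared price places diverse consumers at random points of the curve, so their errors cancel to $\sqrt n\,\varepsilon$ around a mean that is smooth in the price. This suggests regret $T\sqrt n\,\varepsilon=n^{1/6}T^{2/3}$. There are three obstacles. The price depends on the very contexts whose errors should cancel. Observations at one price need not identify demand at another. Profit with finite inventory depends on more than mean demand.

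**Contributions.** The results concern Lipschitz noise and smoothed contexts (Assumptions 1 to 4).

1. **Lower bounds** (Theorem 1). Every policy has worst-case regret $\Omega(\sqrt{nT}+n)$. For $C\log^2(enT)\le n\le T^2$, it also has worst-case regret $\widetilde\Omega(n^{1/6}T^{2/3})$, even if it knows the valuation parameter.
2. **A matching upper bound** (Theorem 2). POOL attains the sum of these rates for all $n$ and $T$, with no dependence on $m$.
3. **Stockout coverage** (Theorem 3). A safety layer keeps the realised stockout rate at most $\alpha$ at all times. It preserves the regret rate when the target is slack by a known margin.

## 2 Related Work

**Contextual dynamic pricing.** With one consumer per price, the exponent $2/3$ goes back to Kleinberg & Leighton (2003). It is necessary for Lipschitz demand (Xu & Wang, 2022), and it is attained with contexts for Lipschitz noise (Tullii et al., 2024) and agnostic noise (Xu & Wang, 2026). Gong et al. (2026) treat higher smoothness. None of these bounds involves a shared price. Our $\sqrt{nT}$ lower bound adapts the uninformative-price argument of Broder & Rusmevichientong (2012).

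**Joint pricing and inventory.** The closest work is the CP-CPA paper, whose supply model follows Xu et al. (2025). We take from it the protocol, the benchmark, the residual grid and the notion of a slack target. We sharpen its $\ell_1$ coupling bound to one that retains cancellation (Lemma B.1).

**Diversity and robust regression.** Gaussian smoothing of contexts follows Kannan et al. (2018). Combes et al. (2015) exploit the cancellation of independent sampling errors in semi-bandits. Here approximation errors must cancel as well. Our correction step uses the confidence-weighted regression of He et al. (2022). Our likelihood analysis is the standard Hellinger argument (see van de Geer, 1993), and Stage 1 is a deterministic version of the uniform-price regression of Fan et al. (2024).

## 3 Problem Setup

**Protocol.** Put $N=nT$ and $\ell=\log(eN)$. In round $t$ the seller sees $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$, and picks a price $p_t\in[0,B]$ and an inventory $K_t\in\{0,\dots,n\}$. More than $n$ units never help. Consumer $j$ has valuation $v_{t,j}=\langle x_{t,j},\theta^\star\rangle+\xi_{t,j}$. The seller observes every $o_{t,j}=\mathbf 1\{p_t\le v_{t,j}\}$, and hence the demand $D_t=\sum_jo_{t,j}$.

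Let $S(w)=\mathbb P(\xi\ge w)$, $q(p,x)=S(p-\langle x,\theta^\star\rangle)$ and $q_t(p)=(q(p,x_{t,j}))_{j\le n}$. For $r\in[0,1]^n$, let $D$ be a sum of independent Bernoulli$(r_j)$ variables, and define the expected profit
$$F(p,K;r)=\mathbb E\sum_{k\le\min(D,K)}(p-c_k)-\sum_{k\le K}\gamma_k .$$
Here $c_k$ and $\gamma_k$ are the supply and holding costs of the $k$-th unit, whichever supplier provides it.

**Objective.** The regret against the unconstrained clairvoyant is
$$R_T=\sum_{t\le T}\Big(\max_{p,K}F(p,K;q_t(p))-F(p_t,K_t;q_t(p_t))\Big).$$
Each term is at most $3Bn$. The stockout indicator is $\mathrm{err}_t=\mathbf 1\{D_t>K_t\}$.

**Assumption 1** (Lipschitz noise)**.** *The noises are i.i.d., centred and independent of the contexts, and $S$ is $L$-Lipschitz.*

**Assumption 2** (Bounded stochastic contexts)**.** *The contexts are i.i.d. across rounds and consumers, with $\|x\|\le B_x$ and $\mathbb E[xx^\top]\succeq\lambda_0I$. Valuations lie in $[0,B]$.*

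**Assumption 3** (Sorted supply)**.** *The costs are known, with $0\le c_1\le\dots\le c_n\le B$ and $\gamma_k\in[0,B]$.*

**Assumption 4** (One smoothed direction)**.** *There is a vector $\nu$ with $\|\nu\|\le B_x$ and $\langle\nu,\theta^\star\rangle\ge\sigma$ such that the context law is within total variation $1/N$ of the law of $x^0+Z\nu$. Here $x^0$ is an arbitrary random vector and $Z$ is an independent standard normal.*

The total variation allowance admits bounded contexts with $\sigma\asymp\ell^{-1/2}$. The seller knows the bounds $B,B_x,L\ge1$ and $\lambda_0,\sigma\le1$, but not $\theta^\star$, $S$, $\nu$ or the context law. The symbols $\lesssim$ and $\widetilde O$ hide polynomials in $(\ell,d,B,B_x,L,1/\lambda_0,1/\sigma)$. The letters $c,C$ denote absolute constants.

## 4 The POOL Algorithm

Set
$$M=\lceil N^{1/3}\rceil+n,\qquad J=\min\{1,\sqrt{M/T}\},\qquad \mathsf R=M/J\asymp n^{1/6}T^{2/3}+\sqrt{nT}+n .$$
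Then $TJ^2\le M$, and each of $n/J$, $J^{-2}$ and $\sqrt{nT}$ is at most $\mathsf R$. Define the Hellinger distances
$$h(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,\qquad H(r,r')^2=\sum_jh(r_j,r'_j)^2 .$$
The tuning factors $\Lambda_0,\Lambda_1,\Lambda_2\lesssim1$ depend only on known quantities and are chosen sufficiently large, in that order.

Stage 1 lasts $T_1=\lceil\Lambda_0(1/J+1/(nJ^2))\rceil$ rounds, or until the horizon if that comes first. It posts $p_t=tB/T_1$, stocks $n$ units, and computes $\widehat\theta$ by least squares of $Bo_{t,j}$ on $x_{t,j}$.

Stage 2 uses only its own observations. Its prices lie in $\mathcal P=\{0,B/N,\dots,B\}$. We split $[0,B]$ into $\lceil B\sqrt\ell/\sigma\rceil$ equal intervals, called *blocks*.

### 4.1 Pilot model and epochs

Let $\eta=\min(J,\sigma/4)/B_x$. A *model* is a function $a(p,x)=\widetilde S(p-\langle x,\vartheta\rangle)$, where $\|\vartheta-\widehat\theta\|\le\eta$ and $\widetilde S$ is an $L$-Lipschitz survival function of a law on $[-B,B]$. Appendix B.2 constructs a finite net $\mathcal M$ of models.

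Stage 2 runs in epochs. At the start of each, the *pilot* $a\in\mathcal M$ is chosen to maximise the likelihood of all past Stage-2 purchases under the probabilities $\bar a=(a+M^{-2})/(1+2M^{-2})$.

At the same time we record how well past prices support each price. Suppose a block contains at least $2k$ past prices, counted with multiplicity. Let $p^-$ and $p^+$ be the $k$-th smallest and the $k$-th largest. A price $p$ in that block is *$k$-supported* if
$$\operatorname{dist}(p,[p^-,p^+])\le p^+-p^- .$$
With fewer than $2k$ past prices in the block, no price in it is $k$-supported. Let $k(p)$ be the least $k\in\{1,2,4,\dots\}$ for which $p$ is not $k$-supported. Note that $k(p)\le T$.

The pilot and $k(\cdot)$ stay fixed during the epoch. The epoch ends once, for some block and some $k$, it contains $2k$ rounds with $p_t$ in that block and $k(p_t)=k$.

### 4.2 Clipping and aggregate correction

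Partition $\mathbb R$ into cells of length $J$, and assign $(p,x)$ to the cell containing $p-\langle x,\widehat\theta\rangle$. Fix a round $t$ and a candidate price $p$. Let $N_j$ and $\bar o_j$ be the current observation count and purchase frequency in the cell of consumer $j$, with $\bar o_j=0$ if $N_j=0$. Put
$$b_j=\Lambda_1\big(J+\max(1,N_j)^{-1/2}\big).$$
Let $\tilde a_{t,j}(p)$ be the projection of $a(p,x_{t,j})$ onto $[\bar o_j-b_j,\bar o_j+b_j]$, and define
$$U_t(p)=\frac{M}{Jk(p)}+\sum_{j:\,N_j<J^{-2}}\max(1,N_j)^{-1/2}.\tag{1}$$

The feature vector $\phi(p)$ has a coordinate $\mathbf 1\{p\in I\}\,(2(p-p_I)/\sigma)^i$ for each block $I$, with midpoint $p_I$, and each $0\le i\le\lceil2\log_2N\rceil$. Write $\phi_s=\phi(p_s)$ and $Y_s=D_s-\sum_j\tilde a_{s,j}(p_s)$. With sums over the earlier rounds of the current epoch, set
$$V_t=n^{-2}I+\sum_s\tau_s\phi_s\phi_s^\top,\qquad\widehat\beta_t=V_t^{-1}\sum_s\tau_s\phi_sY_s,\qquad\tau_s=\min\Big\{\frac1n,\frac1{\mathsf R\|\phi_s\|_{V_s^{-1}}}\Big\}.$$

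### 4.3 Price and inventory

Let $w_t(p)=\Lambda_2\big(U_t(p)+\|\phi(p)\|_{V_t^{-1}}\big)$. Choose $r=r_t(p)\in[0,1]^n$ satisfying
$$H(r,\tilde a_t(p))\le w_t(p),\qquad\Big|\sum_j\big(r_j-\tilde a_{t,j}(p)\big)-\langle\phi(p),\widehat\beta_t\rangle\Big|\le w_t(p).\tag{2}$$
If no such vector exists, take $r=\tilde a_t(p)$. With $\bar w_t(p)=B\min\{n,19w_t(p)\}$, POOL plays
$$(p_t,\widehat K_t)\in\arg\max_{p\in\mathcal P,\;K}\ \big\{F(p,K;r_t(p))+\bar w_t(p)\big\}.$$

## 5 Theoretical Analysis

Appendices A to C contain the complete proofs.

### 5.1 Lower bounds

**Theorem 1** (Three unavoidable costs)**.** *Take $d=2$, $B=3$, $B_x=2$, $\lambda_0=1/192$, $\sigma=1/(32\sqrt\ell)$ and a large enough absolute constant $L$. For every policy, each of the following holds on some instance that satisfies Assumptions 1 to 4 and has zero costs.*

*(i) If $C_0\ell^2\le n\le T^2$, for an absolute constant $C_0$, then $\mathbb E R_T\ge c\,n^{1/6}T^{2/3}\ell^{-1/3}$. This holds even if the policy knows $\theta^\star$.*

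*(ii) For all $n$ and $T$, $\mathbb E R_T\ge c(\sqrt{nT}+n)$.*

**Proof sketch.** For (i), we perturb uniform noise by ripples of width and height about $\varepsilon$, with signs too numerous to learn. In every round, the clairvoyant gains order $\varepsilon\sqrt n$ by moving the price slightly to suit the consumers present. For (ii), exponential demand gives all consumers the same optimal price. Diversity then causes no price variation, and the price sensitivity must be learned by costly experiments.

### 5.2 Regret

**Theorem 2** (Regret of POOL)**.** *Under Assumptions 1 to 4, for all $n$ and $T$,*
$$\mathbb E R_T=\widetilde O\big(n^{1/6}T^{2/3}+\sqrt{nT}+n\big).$$

**Proof sketch.** A price carries only $O(\ell)$ bits about the contexts of its round. Once errors are truncated at $J$, the pilot's fit to past consumers therefore extends to the whole population at past prices. Monotonicity and smoothing extend it further, to every supported price. Clipping handles the few consumers whose errors exceed $J$. The remaining errors concentrate around a Gaussian convolution, which the regression learns at the parametric rate.

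**How the two bounds meet.** If $n>T^2$, then $n^{1/6}T^{2/3}\le n$. The theorems therefore give the minimax rate, up to logarithms, for every $n\ge C_0\ell^2$:

| Market size | $n\le\sqrt T$ | $\sqrt T\le n\le T$ | $n\ge T$ |
|---|---|---|---|
| Minimax regret | $n^{1/6}T^{2/3}$ | $\sqrt{nT}$ | $n$ |
| Cause | fine shape of $S$ | price sensitivity | first round |

Assumption 4 cannot simply be dropped. A policy for $n$ identical consumers is also a non-contextual policy for $N$ successive buyers. For Lipschitz demand, no such policy has regret $O(N^{2/3-\delta})$ for any $\delta>0$ (Xu & Wang, 2022).

### 5.3 Coverage

Fix $0<\rho<\alpha<1$ and $\rho'\in(0,1]$. Let $Q_t(p)$ be the $(1-\alpha+\rho)$-quantile of demand at price $p$, given the round's contexts. Call the target *slack* if, almost surely, every unit $k\le Q_t(p)$ has marginal profit at least $\rho'$ whenever the best profit at $p$ is within $\rho'n$ of the optimum. This is the margin condition of the CP-CPA paper, imposed only at near-optimal prices.

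In Stage 2, replace $\widehat K_t$ by
$$K_t=\begin{cases}n&\text{if }1+\sum_{s<t}\mathrm{err}_s>\alpha t,\\ \min\{n,\ \widehat K_t+\lfloor3\bar w_t(p_t)/\rho'\rfloor\}&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 3** (Coverage at the optimal rate)**.** *Rule (3) ensures $\sum_{s\le t}\mathrm{err}_s\le\alpha t$ for every $t$ and every realisation. Under Assumptions 1 to 4 and a slack target, its expected regret is $\widetilde O(\mathsf R/\rho'+n/\rho^2)$. The instances of Theorem 1 are slack with $\rho=\alpha/2$ and $\rho'=\alpha/10$.*

## 6 CONCLUSION

With Lipschitz noise and smoothed contexts, the coefficient of $T^{2/3}$ can be lowered from $mn^2$ to $n^{1/6}$, and to no smaller power of $n$.

**Limitations and outlook.** The upper bound does not cover atomic noise, and its likelihood step searches an exponentially large class. Theorem 1(i) omits $n<C_0\ell^2$, where the dependence on $n$ is itself logarithmic. The hard instances have zero costs. Holding costs up to $1/N$ change their regret by at most one, but we do not prove the lower bounds for every fixed cost schedule. We claim no regret rate for binding stockout targets.

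## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Safe contextual pricing under censored feedback: Joint inventory and allocation with online conformal guarantees. Under review.

J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.

J. Fan, Y. Guo, M. Yu. Policy optimization using semiparametric models for dynamic pricing. *JASA*, 2024.

X. Gong, Z. Zhang, Z. Miao, J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. arXiv:2205.06811, 2022.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

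R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

M. Tullii, S. Gaucher, N. Merlis, V. Perchet. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 1993.

J. Xu, Y.-X. Wang. Towards agnostic feature-based dynamic pricing. *AISTATS*, 2022.

J. Xu, Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

J. Xu, X. Wang, Y.-X. Wang, J. Jiang. Online pricing and allocation with demand learning and fulfillment cost. arXiv:2501.18049, 2025.

# A PROOF OF THEOREM 1

With zero costs, $K=n$ is optimal, so it suffices to bound the regret in revenue. Both parts use
$$x=(1,z),\qquad z=z^0+2\sigma Z\,\mathbf 1\{|Z|\le2\sqrt\ell\},\qquad z^0\sim\mathrm{Unif}[-1/8,1/8].$$
Then $|z|\le1/4$, $\mathbb Ez=0$ and $\mathbb Ez^2\ge1/192$. The density of $z$ is a mixture of shifted uniform densities, so it is at most $4$ and has total variation at most $8$. Since $\mathbb P(|Z|>2\sqrt\ell)\le1/N$, Assumption 4 holds with $\nu=(0,2\sigma)$ whenever $\theta^\star_2\ge1/2$.

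## A.1 The shape of the demand curve

Let $\theta^\star=(3/2,1)$, so that the utilities $u_j=3/2+z_j$ lie in $[5/4,7/4]$. Fix a small absolute constant $c_0$. Choose $\varepsilon\in[c_0/2,c_0]\cdot(N\ell)^{-1/3}$ with $1/\varepsilon$ a multiple of $4$.

Tile $[-3/4,3/4)$ by cells $[k\varepsilon,(k+1)\varepsilon)$. For a vector $\omega$ with entries in $[-1,1]$, let $g_\omega(w)=\omega_k\sin(2\pi w/\varepsilon)$ on cell $k$, and $g_\omega=0$ elsewhere. Let $S_0$ be the survival function of $\mathrm{Unif}[-1,1]$, and set
$$S_\omega=S_0+\varepsilon g_\omega/(8\pi).$$
The perturbation has slope at most $1/4$ and integral zero. So $S_\omega$ is a $1$-Lipschitz survival function of a centred law on $[-1,1]$. Draw the $\omega_k$ as independent uniform signs.

Fix a round. Its expected revenue is
$$W_\omega(p)=W_0(p)+\frac{\varepsilon p}{8\pi}X_\omega(p),\qquad X_\omega(p)=\sum_jg_\omega(p-u_j).$$
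Let $\bar u$ be the average utility and $p^\circ=(1+\bar u)/2\in[9/8,11/8]$. For $p\le9/4$,
$$W_0(p)\le W_0(p^\circ)-n(p-p^\circ)^2/2,$$
with equality on $[3/4,9/4]$. For $p>9/4$, we have $W_0(p)\le9n/16<W_0(p^\circ)$. Hence $p^\circ$ maximises $W_0$.

**Lemma A.1** (The clairvoyant's gain)**.** *$\mathbb E\max_pW_\omega(p)\ge\mathbb EW_0(p^\circ)+c\varepsilon\sqrt n-Cn\varepsilon^2$.*

*Proof.* Split $[-1/8,1/8]$ into intervals of length $\varepsilon$. This writes $u_j=y_j+\varepsilon V_j$, where $V_j\sim\mathrm{Unif}[0,1)$ is independent of $y_j$. Put $p_1=(1+\bar y)/2$ and $p_2=p_1+2\varepsilon$. Both prices are within $2\varepsilon$ of $p^\circ$, so they lose at most $2n\varepsilon^2$ in $W_0$. Their residuals $p_i-u_j$ lie inside the tiled interval.

Given $(\omega,y)$, the variables $\Delta_j=g_\omega(p_1-u_j)-g_\omega(p_2-u_j)$ are independent. Let $\Delta_j'$ be conditionally independent copies. Symmetrisation, Khintchine's inequality and Cauchy–Schwarz give
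$$\mathbb E\Big|\sum_j\Delta_j\Big|\ge c\,\mathbb E\Big(\sum_j(\Delta_j-\Delta_j')^2\Big)^{1/2}\ge\frac c{\sqrt n}\sum_j\mathbb E|\Delta_j-\Delta_j'|.$$

Given $y$, the residual $p_1-u_j$ ranges over at most two adjacent cells $k$ and $k+1$. With probability $1/4$, both $\omega_k\ne\omega_{k+2}$ and $\omega_{k+1}\ne\omega_{k+3}$. In that case $|\Delta_j|$ and $|\Delta'_j|$ are independent copies of $2|\sin(2\pi V_1)|$. Thus $\mathbb E|\Delta_j-\Delta_j'|\ge c$, and so $\mathbb E|X_\omega(p_1)-X_\omega(p_2)|\ge c\sqrt n$.

Each $p_iX_\omega(p_i)$ is centred, because $\omega$ is symmetric and independent of the contexts. Therefore
$$\mathbb E\max_ip_iX_\omega(p_i)=\tfrac12\mathbb E|p_1X_\omega(p_1)-p_2X_\omega(p_2)|\ge c\sqrt n-n\varepsilon.\qquad\square$$

**Lemma A.2** (The learner's gain)**.** *If $N\ge1/c_0$, every policy satisfies*
$$\mathbb EW_\omega(p_t)\le\mathbb EW_0(p^\circ)+C\varepsilon\big(n\varepsilon+\sqrt{n\ell N\varepsilon^3}+\ell\big).$$

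*Proof.* Let $\mathcal H$ be the history before round $t$, including the policy's random seed, and let $\mu=\mathbb E[\omega\mid\mathcal H]$. On the tiled interval $S_0\in[1/8,7/8]$. Each purchase indicator therefore has KL divergence at most $C\varepsilon^2$ from its law under $S_0$. Pinsker's inequality, independence of the signs and the chain rule give
$$\mathbb E\|\mu\|^2\le2\sum_kI(\omega_k;\mathcal H)\le2I(\omega;\mathcal H)\le CN\varepsilon^2.$$
The current contexts are independent of $(\omega,\mathcal H)$. Hence
$$\mathbb EW_\omega(p_t)\le\mathbb EW_0(p^\circ)+\varepsilon\,\mathbb E\sup_p|X_\mu(p)|.$$

Given $\mathcal H$, the summands of $X_\mu(p)$ are i.i.d. and bounded by one, with second moment at most $4\varepsilon\|\mu\|^2$. The antiderivative of $g_\mu$ is bounded by $\varepsilon$, so integration by parts bounds the absolute value of their mean by $8\varepsilon$.

Restricting $p$ to a grid of mesh $\varepsilon/n$ changes the supremum by at most $2\pi$. The logarithm of the grid size is $O(\ell)$. Bernstein's inequality and a union bound give
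$$\mathbb E\big[\sup_p|X_\mu(p)|\,\big|\,\mathcal H\big]\le C\big(n\varepsilon+\sqrt{n\ell\varepsilon}\,\|\mu\|+\ell\big).$$
Take expectations and apply Jensen's inequality. □

*Proof of (i).* Since $n\le T^2$, we have $\varepsilon\sqrt n\le c_0$. By the two lemmas, the regret of each round, averaged over $\omega$, is at least
$$\varepsilon\sqrt n\,\big(c-C(c_0+c_0^{3/2}+C_0^{-1/2})\big).$$
Choose $c_0$ small and then $C_0\ge1/c_0$ large. Summing over rounds proves the bound for some $\omega$. □

## A.2 Price sensitivity and the first round

Fix a smooth non-increasing function $\Psi$ with the following properties:

- $\Psi=1$ on $(-\infty,-0.7]$ and $\Psi=0$ on $[0.3,\infty)$;
- $\Psi(s)\le e^{-s}/2$ everywhere, with equality on $[-0.35,0.25]$.

Such a function exists because $e^{0.7}>2$. A nonnegative function $f$ on $\mathbb R$ satisfies $f'^2\le2f\sup|f''|$, so $\sqrt\Psi$ and $\sqrt{1-\Psi}$ are Lipschitz.

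Let $\zeta$ have survival function $\Psi$. For $\lambda\in[1,1.1]$, let valuations be $v=1+(z+\zeta)/\lambda$. This is an admissible instance with $\theta^\star=(1+\mathbb E\zeta/\lambda,\,1/\lambda)$. Its purchase probability is $q_\lambda=\Psi(\lambda(p-1)-z)$.

A consumer's expected payment is at most $\frac12e^{z+\lambda}pe^{-\lambda p}$, with equality at the maximiser $p=1/\lambda$. Hence, for an absolute $c_1>0$,
$$R_T\ge c_1n\sum_t(p_t-1/\lambda)^2,\qquad h(q_1,q_\lambda)\le C(\lambda-1)|p-1|.\tag{4}$$
The law of the first price does not depend on $\lambda$. So one of $\lambda\in\{1,1.1\}$ gives regret at least $cn$.

Now compare $\lambda=1$ with $\lambda'=1+N^{-1/4}/10$. Let $b=c_2\sqrt N$ for a small constant $c_2$, and let
$$E=\Big\{n\sum_t(p_t-1)^2\le b\Big\}.$$
Modify the policy to post price $1$ from the first round at which this running sum would exceed $b$. The event $E$ can be read off from the modified history and the seed.

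Along every modified history, (4) bounds the sum of the squared Hellinger distances by $C(\lambda'-1)^2b\le Cc_2$. Backward induction over the observations shows that the two laws of the modified history have Hellinger affinity at least $1-Cc_2$. For small $c_2$, it follows that $|\mathbb P_1(E)-\mathbb P_{\lambda'}(E)|\le1/4$.

Suppose $\mathbb E_1R_T\le c_1b/4$. Markov's inequality gives $\mathbb P_1(E)\ge3/4$, and so $\mathbb P_{\lambda'}(E)\ge1/2$. On $E$,
$$n\sum_t(p_t-1/\lambda')^2\ge\tfrac12N(1-1/\lambda')^2-b\ge\sqrt N/242-b.$$
One of the two instances therefore has regret at least $c\sqrt N$. Together with the first-round bound, this proves (ii). □

# B PROOF OF THEOREM 2

Each high-probability statement below fails with probability $O(1/N)$. We call their intersection the *good event*. Its complement contributes $O(B)$ to the expected regret. We use the elementary facts
$$|a-b|\le h(a,b)\le\sqrt{2|a-b|},\qquad h(a,b)=2\sin\big(\tfrac12|\arcsin\sqrt a-\arcsin\sqrt b|\big).$$

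## B.1 Cancellation in the profit

**Lemma B.1.** *For all $p$, $K$ and $r,r'\in[0,1]^n$,*
$$|F(p,K;r)-F(p,K;r')|\le B\min\Big\{\|r-r'\|_1,\ \Big|\sum_j(r_j-r_j')\Big|+8H(r,r')\Big\}.$$

*Proof.* Let $\psi(k)=(p-c_{k+1})\mathbf 1\{k<K\}$. Then $|\psi|\le B$, and $\psi$ has total variation at most $2B$. At a parameter vector $y$, the partial derivatives are $\partial_jF=\mathbb E\psi(D_{-j})$, where $D_{-j}$ omits consumer $j$. This gives the first bound.

Let $V$ and $V_{-j}\ge V-1/4$ be the variances of $D$ and $D_{-j}$. On $[-\pi,\pi]$, the characteristic function of $D_{-j}$ has modulus at most $\exp(-2V_{-j}s^2/\pi^2)$. Fourier inversion gives
$$\max_k\mathbb P(D_{-j}=k)\le\min\{1,\sqrt{\pi/(8V_{-j})}\}\le V^{-1/2}.$$
Since $\mathbb E\psi(D)-\mathbb E\psi(D_{-j})=y_j\mathbb E[\psi(D_{-j}+1)-\psi(D_{-j})]$, we obtain $|\partial_jF-\mathbb E\psi(D)|\le2BV^{-1/2}$. With $\delta=r-r'$, Cauchy–Schwarz yields
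$$\Big|\sum_j\delta_j\partial_jF\Big|\le B\Big|\sum_j\delta_j\Big|+2B\Big(\sum_{j:\,\delta_j\ne0}\frac{\delta_j^2}{y_j(1-y_j)}\Big)^{1/2}.$$

Take $y=r'+s\delta$ with $0<s<1$. Then $y_j\ge\min(s,1-s)(r_j+r_j')$, and $\delta_j^2\le2(r_j+r_j')(\sqrt{r_j}-\sqrt{r_j'})^2$. The same inequalities hold for the complementary probabilities. Since $1/(y(1-y))=1/y+1/(1-y)$, the last sum is at most $2H(r,r')^2/\min(s,1-s)$. Integrating over $s$ gives the second bound. □

## B.2 Accuracy of the pilot

**Lemma B.2** (Stage 1)**.** *Stage 1 has regret $\lesssim\mathsf R$. If it is completed, then $\|\widehat\theta-\theta^\star\|\le\eta$ with high probability.*

*Proof.* The regret is at most $3BnT_1\lesssim n/J+J^{-2}\lesssim\mathsf R$.

For $v\in[0,B]$, the quantity $(B/T_1)\#\{t\le T_1:p_t\le v\}$ is within $B/T_1$ of $v$. So the average of the $nT_1$ independent bounded vectors $x_{t,j}(Bo_{t,j}-\langle x_{t,j},\theta^\star\rangle)$ has mean of norm at most $BB_x/T_1$. Hoeffding's inequality bounds its deviation by $\widetilde O((nT_1)^{-1/2})$. For large $\Lambda_0$, it also shows that the empirical second-moment matrix is at least $\lambda_0I/2$. Hence $\|\widehat\theta-\theta^\star\|\lesssim1/T_1+(nT_1)^{-1/2}$, which is at most $\eta$ for large $\Lambda_0$. □

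We condition on this event, so that $q$ is itself a model.

**The net.** Group the models according to two pieces of data:

- the cell containing $\vartheta$ in a grid whose cells have diameter $1/(LB_xM^2)$;
- the sequence $\lfloor M\arcsin\sqrt{\widetilde S(w)}\rfloor$, as $w$ ranges over a grid of mesh $1/(LM^2)$ on $[-B,B]$.

Let $\mathcal M$ contain one model from each group. Each sequence is monotone and takes at most $2M+1$ values, so $\log|\mathcal M|\lesssim M$. Two models in the same group are within $C/M$ in $h$, uniformly over all $p$ and all $\|x\|\le B_x$.

Let $h_J=\min(h,J)$, which is a metric. For a function $f$ of the context, write $\|f\|_*=(n\,\mathbb Ef(x)^2)^{1/2}$. For a model $a$, define
$$\mathcal E_a(p)=\|h_J(a(p,\cdot),q(p,\cdot))\|_* .$$

**Lemma B.3** (Accuracy at past prices)**.** *With high probability, every epoch's pilot satisfies $\sum_s\mathcal E_a(p_s)^2\lesssim M$, where the sum is over the Stage-2 rounds before that epoch.*

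*Proof.* *Observed consumers.* Let $\mathcal L(a)$ be the log-likelihood of $q$ minus that of $\bar a$ on the observations so far. For one observation, the square root of the likelihood ratio of $\bar a$ to $q$ has conditional mean $1-h(\bar a,q)^2/2$. Markov's inequality and a union bound over models and times give
$$\sum_{s,j}h(\bar a,q)^2\le\mathcal L(a)+\widetilde O(M)\quad\text{for all }a\in\mathcal M.$$

Let $a^\circ\in\mathcal M$ represent the group of $q$. Then $h(\bar a^\circ,q)\le C/M$, and both $\bar a^\circ$ and $1-\bar a^\circ$ are at least $1/(3M^2)$. Hence $\chi^2(q\,\|\,\bar a^\circ)\le C/M^2$, and $\mathbb Ee^{\mathcal L(a^\circ)}\le e^{CN/M^2}\le e^{CM}$. By Markov's inequality again, the pilot has $\mathcal L(a)\le\mathcal L(a^\circ)\lesssim M$. Since $h(a,\bar a)\le\sqrt2/M$, we conclude that $\sum_{s,j}h(a,q)^2\lesssim M$.

*The population.* Fix $a\in\mathcal M$, and let $X_{s,j}(p)=h_J(a(p,x_{s,j}),q(p,x_{s,j}))^2/J^2$. A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So, for each fixed $p$,
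$$\mathbb E\exp\Big(\frac{\mathcal E_a(p)^2}{2J^2}-\sum_jX_{s,j}(p)\Big)\le1.$$
At the chosen price $p_s$, the conditional expectation given the past is therefore at most $|\mathcal P|$. Multiply over rounds, and take a union bound over models and times. For the pilot this gives
$$\sum_s\mathcal E_a(p_s)^2\lesssim\sum_{s,j}h(a,q)^2+J^2(T\log|\mathcal P|+M)\lesssim M.\qquad\square$$

**Lemma B.4** (Transfer between prices)**.** *Let $p,p_1,p_2$ lie in one block, with $|p-p_1|\le2|p_1-p_2|$. Every model $a$ satisfies*
$$\mathcal E_a(p)\le C\big(\mathcal E_a(p_1)+\mathcal E_a(p_2)+T^{-1/2}\big).$$

*Proof.* For $f:\mathbb R^d\to[0,1]$ and $|s|\le\ell^{-1/2}$, we claim that
$$\|f(\cdot+s\nu)\|_*\le C\|f\|_*+CT^{-1/2}.\tag{5}$$
Under the law of $x^0+Z\nu$, the shift corresponds to the likelihood ratio $e^{sZ-s^2/2}$. This ratio is at most $e^3$ on $\{|Z|\le3\sqrt\ell\}$, and the complement has shifted probability at most $1/N$. Passing between that law and the true one adds $O(1/N)$ to $\mathbb Ef^2$. Multiplying by $n$ proves (5).

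Let $\sigma_\star=\langle\nu,\theta^\star\rangle$ and $\kappa=1-\langle\nu,\vartheta\rangle/\sigma_\star$. Then $|\kappa|\le2\eta B_x/\sigma\le1/2$. Put $y_i=p_i-p$ and $A_y(x)=a(p+\kappa y,x)$. Direct substitution gives
$$q(p_i,x+y_i\nu/\sigma_\star)=q(p,x),\qquad a(p_i,x+y_i\nu/\sigma_\star)=A_{y_i}(x).$$
Write $\Xi=\mathcal E_a(p_1)+\mathcal E_a(p_2)+T^{-1/2}$. By (5), $\|h_J(A_{y_i},q(p,\cdot))\|_*\le C\Xi$ for $i=1,2$. Hence $\|h_J(A_{y_1},A_{y_2})\|_*\le C\Xi$.

Next, $A_{y+u}(x)=A_y(x-\kappa u\nu/\langle\nu,\vartheta\rangle)$ and $|\kappa/\langle\nu,\vartheta\rangle|\le1/\sigma$. A second use of (5) gives
$$\|h_J(A_{y_1+u},A_{y_2+u})\|_*\le C\Xi\quad\text{for all }|u|\le\sigma/\sqrt\ell.$$
Each half of the segment from $0$ to $y_1$ is contained in one such translate of the segment from $y_1$ to $y_2$. Since $A_y(x)$ is monotone in $y$, it follows that $\|h_J(A_0,A_{y_1})\|_*\le C\Xi$. Finally $A_0=a(p,\cdot)$, so the triangle inequality completes the proof. □

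**Lemma B.5** (Support)**.** *There are $\widetilde O(1)$ epochs, and $\sum_tU_t(p_t)\lesssim\mathsf R$. On the good event, every pilot satisfies $\mathcal E_a(p)^2\lesssim M/k(p)$ for all $p\in\mathcal P$.*

*Proof.* Suppose a given block and level $k$ end an epoch. If $[p^-,p^+]$ was undefined, it becomes defined. Otherwise, at least $k$ new prices lie on one side of it, at distance greater than $p^+-p^-$. Its length then more than doubles and becomes at least $B/N$. So each block and level ends at most $2+\log_2N$ epochs, and there are $\widetilde O(1)$ epochs.

Within an epoch, each block and level contributes at most $2$ to $\sum_t1/k(p_t)$. The first term of (1) therefore sums to $\widetilde O(M/J)$.

For the second term, fix one of the $O(B/J)$ cells that can be visited. Rounds that begin with fewer than $n$ observations in this cell contribute at most $2n$ in total. After that, its count at most doubles in a round. Its $i$-th observation then contributes at most $\sqrt{2/i}$, and contributes only if $i\le2J^{-2}$. The total over cells is $\lesssim(n+1/J)/J\lesssim\mathsf R$.

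It remains to bound $\mathcal E_a(p)$. If $k(p)=1$, then $\mathcal E_a(p)^2\le n\le M$. Otherwise $p$ is $k$-supported for $k=k(p)/2$. For each $i\le k$, pair the $i$-th smallest and the $i$-th largest past price in its block. These $k$ disjoint pairs all satisfy the hypothesis of Lemma B.4. Summing the squared bounds and using Lemma B.3 gives $k\,\mathcal E_a(p)^2\lesssim M+k/T\lesssim M$. □

## B.3 The aggregate error

**Lemma B.6.** *With high probability, each epoch has a vector $\beta$ with $\|\beta\|\lesssim n$ and the following property. For each of its rounds $t$ and each $p\in\mathcal P$, there is $r^\star\in[0,1]^n$ with*
$$H(r^\star,\tilde a_t(p))+\|r^\star-q_t(p)\|_1+\Big|\sum_j\big(r_j^\star-\tilde a_{t,j}(p)\big)-\langle\phi(p),\beta\rangle\Big|\lesssim U_t(p).$$

*Proof.* *Step 1 (a bounded version of the error).* Let $a$ be the pilot and $\delta=q-a$. Define
$$\chi=(S-\widetilde S)\,\mathbf 1\{|S-\widetilde S|>(2L+1)J\},\qquad\delta^\circ(p,x)=\delta(p,x)-\chi(p-\langle x,\theta^\star\rangle).$$
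Since $|\langle x,\vartheta-\theta^\star\rangle|\le2J$, the error $\delta(p,x)$ is within $2LJ$ of $(S-\widetilde S)(p-\langle x,\theta^\star\rangle)$. Consequently $\delta^\circ=\delta$ wherever $h(a,q)<J$, and $|\delta^\circ|\le(4L+1)J$ on the whole support. Together these give $|\delta^\circ|\le(4L+1)h_J(a,q)$.

*Step 2 (its mean is nearly polynomial).* Let
$$G(p)=n\,\mathbb E\delta^\circ(p,x)=n\,\mathbb E(S-\chi)(p-\langle x,\theta^\star\rangle)-n\,\mathbb E\widetilde S(p-\langle x,\vartheta\rangle).$$
Replacing $x$ by $x^0+Z\nu$ changes $G$ by at most $2/T$. Each expectation then becomes the convolution of a $[0,1]$-valued function with a Gaussian of standard deviation at least $\sigma/2$. The $i$-th Hermite polynomial has Gaussian second moment $i!$, so the $i$-th derivative of this convolution is at most $\sqrt{i!}\,(2/\sigma)^i$ in absolute value. Taylor expansion at the block midpoints now gives $\beta$ with
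$$\|\beta\|\lesssim n,\qquad|G(p)-\langle\phi(p),\beta\rangle|\le4/T\le4U_t(p).$$

*Step 3 (concentration).* Fix $t$ and $p$, and let the subscript $j$ denote evaluation at $(p,x_{t,j})$. Put $\Gamma=M/k(p)$, so that $\Gamma\ge M/T\ge J^2$. The pilot is determined before the current contexts arrive. Bernstein's inequality, a union bound over $(t,p)$ and Lemma B.5 give
$$\sum_jh_J(a_j,q_j)^2\lesssim\Gamma,\qquad\Big|\sum_j\delta_j^\circ-G(p)\Big|\lesssim\sqrt\Gamma\le\Gamma/J.\tag{6}$$
Call $j$ *bad* if $h(a_j,q_j)\ge J$, and *good* otherwise. By (6), the number of bad consumers is $\lesssim\Gamma/J^2$.

*Step 4 (clipping).* True purchase probabilities within one cell differ by at most $3LJ$. Azuma's inequality, with a union bound over cells and counts, gives $|q_j-\bar o_j|\le b_j-J$ for large $\Lambda_1$. So $\tilde a_j=a_j$ for good $j$, and $|\tilde a_j-q_j|\le2b_j$ for all $j$.

Set $r_j^\star=q_j$ for good $j$, and $r_j^\star=\tilde a_j$ for bad $j$. By (6), $H(r^\star,\tilde a)\lesssim\sqrt\Gamma\le U_t(p)$. Since $b_j\lesssim J$ whenever $N_j\ge J^{-2}$,
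$$\|r^\star-q\|_1\le\sum_{j\text{ bad}}2b_j\lesssim U_t(p).$$
Finally,
$$\sum_j(r^\star_j-\tilde a_j)=\sum_j\delta_j^\circ-\sum_{j\text{ bad}}\delta_j^\circ,$$
which is within $\widetilde O(\Gamma/J)$ of $G(p)$. Step 2 completes the proof. □

**Lemma B.7** (Weighted regression, following He et al., 2022)**.** *With high probability, $\|\widehat\beta_t-\beta\|_{V_t}\lesssim1$ in every Stage-2 round. Moreover, $\sum_t\min\{n,\|\phi_t\|_{V_t^{-1}}\}\lesssim\mathsf R$.*

*Proof.* We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011). Let $V=V_0+\sum_sX_sX_s^\top$ with predictable $X_s$, let $V_s$ be the matrix before step $s$, and put $\mathcal D=\log(\det V/\det V_0)$.

- If the variables $e_s$ are conditionally $1$-sub-Gaussian, then with probability $1-\delta$, at all times, $\|\sum_se_sX_s\|_{V^{-1}}^2\le\mathcal D+2\log(1/\delta)$.
- Always, $\sum_s\min\{1,\|X_s\|_{V_s^{-1}}^2\}\le2\mathcal D$.

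Apply these in each epoch with $X_s=\sqrt{\tau_s}\phi_s$ and $e_s=\sqrt{\tau_s}\big(D_s-\sum_jq(p_s,x_{s,j})\big)$. The sub-Gaussian condition holds because $\tau_s\le1/n$. We have $\mathcal D\lesssim1$, and we take a union bound over the possible starting rounds of an epoch.

By Lemma B.6, $Y_s=\langle\phi_s,\beta\rangle+e_s/\sqrt{\tau_s}+\zeta_s$ with $|\zeta_s|\lesssim U_s(p_s)$. Since $V_t\succeq V_s$ and $\tau_s\|\phi_s\|_{V_s^{-1}}\le1/\mathsf R$, Lemma B.5 gives
$$\|\widehat\beta_t-\beta\|_{V_t}\le\frac{\|\beta\|}n+\Big\|\sum_se_sX_s\Big\|_{V_t^{-1}}+\frac1{\mathsf R}\sum_s|\zeta_s|\lesssim1.$$

For the second claim, put $f_t=\|\phi_t\|_{V_t^{-1}}$ and $g_t=\min\{1,f_t^2/n,f_t/\mathsf R\}$. Then $g_t=\min\{1,\|X_t\|_{V_t^{-1}}^2\}$, so $\sum_tg_t\lesssim1$ over all epochs. Checking the three cases shows $\min(n,f_t)\le\mathsf Rg_t+\sqrt{ng_t}$. By Cauchy–Schwarz, the sum is $\lesssim\mathsf R+\sqrt{nT}\lesssim\mathsf R$. □

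## B.4 Completing the proof

Work on the good event. For large $\Lambda_2$, Lemmas B.6 and B.7 show that $r^\star$ satisfies (2) and that $\|r^\star-q_t(p)\|_1\le w_t(p)$. The vectors $r_t(p)$ and $r^\star$ therefore differ by at most $2w_t(p)$, both in $H$ and in their coordinate sums. Lemma B.1 gives
$$|F(p,K;r_t(p))-F(p,K;q_t(p))|\le\bar w_t(p)\quad\text{for all }p\in\mathcal P\text{ and all }K.$$
By optimism, $(p_t,\widehat K_t)$ loses at most $2\bar w_t(p_t)$ against every action with a price in $\mathcal P$.

True profit is $n(1+BL)$-Lipschitz in the price, so restricting to $\mathcal P$ loses at most $B(1+BL)/T$ per round. This is at most $Bw_t(p_t)$ for large $\Lambda_2$, because $U_t\ge1/T$. Together with the trivial bound $3Bn$, we obtain
$$\max_{p,K}F(p,K;q_t(p))-F(p_t,\widehat K_t;q_t(p_t))\le3\bar w_t(p_t).\tag{7}$$
Lemmas B.5 and B.7 give $\sum_t\bar w_t(p_t)\lesssim\mathsf R$. Adding the regret of Stage 1 and of the failure event proves Theorem 2. □

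# C PROOF OF THEOREM 3

**Coverage.** No stockout occurs when $K_t=n$. In every other round, (3) ensures $1+\sum_{s<t}\mathrm{err}_s\le\alpha t$. Induction on $t$ proves the pathwise claim.

**Regret.** Inventory does not affect the observations, so the prices and (7) are unchanged. Let $K'_t$ be the second expression in (3). One additional unit loses at most $2B$. On the good event, raising $\widehat K_t$ to $K_t'$ therefore costs $\lesssim\mathsf R/\rho'$ in total.

On the same event, $K_t'\ge Q_t(p_t)$. Indeed, if $3\bar w_t(p_t)\ge\rho'n$, then $K_t'=n$. Otherwise (7) shows that the slack condition applies at $p_t$. Each missing unit below the quantile then loses at least $\rho'$, so (7) also gives $\rho'(Q_t(p_t)-\widehat K_t)\le3\bar w_t(p_t)$.

Thus, on the good event, $\mathrm{err}_t\le\mathrm{err}_t':=\mathbf 1\{D_t>Q_t(p_t)\}$. Each $\mathrm{err}'_t$ has conditional mean at most $\alpha-\rho$. For $t\ge2/\rho$, the Azuma–Hoeffding inequality gives
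$$\mathbb P\Big(1+\sum_{s<t}\mathrm{err}_s'>\alpha t\Big)\le e^{-\rho^2t/2}.$$
The expected number of rounds in which the good event holds and the first case of (3) applies is therefore $O(\rho^{-2})$. Each costs at most $3Bn$. This proves the regret bound.

**Slackness of the hard instances.** In Appendix A, the optimal profit is at least $0.38n$, and the profit at price $p$ is at most $pn$. Any price within $\rho'n\le0.1n$ of the optimum is thus at least $0.28$. With zero costs and $\rho=\alpha/2$, a unit $k\le Q_t(p)$ has marginal profit $p\,\mathbb P(D\ge k)\ge0.14\alpha\ge\rho'$. □
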